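# Optimal Trade-Off between Objective Value and Residual in Stochastic Nearest Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be the mean of finitely many nonexpansive mappings on a Euclidean space, with sampling variance at most $\sigma^2$ and a fixed point within distance $D$ of a given point $x_0$. We seek a point whose expected residual is at most $\epsilon$ and whose expected squared distance from $x_0$ exceeds that of the nearest fixed point by at most $\delta D^2$. For $\epsilon\le D/256$ and $\epsilon/D\le\delta\le1/4$, we prove that $\Theta(D/\epsilon+\sigma^2/(\epsilon^2\delta))$ evaluations are necessary and sufficient, in the worst case over the dimension and the number of mappings. The lower bound covers all randomized methods. Its second term already appears for gradient steps of smooth convex losses with bounded noise. We also obtain the tight bound under a $p$-th moment condition, $1<p<2$. Finally, under bounded variance, we determine the cost of Iiduka's mini-batch stochastic Halpern algorithm with its best predetermined schedule. When $\delta=\epsilon/D$, the relaxed version attains the optimal rate $N^{-1/3}$ in the number $N$ of evaluations, whereas the best rate of the unrelaxed version is $N^{-1/4}$.

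## 1 Introduction

### 1.1 Approximation of the nearest fixed point

Let $T\colon\mathbb R^d\to\mathbb R^d$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and consider the problem
$$\text{Minimize } f_0(x):=\tfrac12\|x-x_0\|^2\text{ subject to }x\in\mathrm{Fix}(T).$$
Write $x^\star:=P_{\mathrm{Fix}(T)}(x_0)$ for its solution and $f_0^\star:=f_0(x^\star)$. With suitable step sizes, the Halpern algorithm $x_{k+1}=\alpha_kx_0+(1-\alpha_k)T(x_k)$ converges to $x^\star$ [2, 3]. It can make the residual $\|x_k-T(x_k)\|$ decay as $O(1/k)$ [4, 5], and this order is optimal [6].

### 1.2 Stochastic methods

#### 1.2.1 Mini-batch stochastic Halpern algorithm

For $T=(1/n)\sum_{i=1}^nT_i$ with nonexpansive $T_i$, Iiduka [1] studied
$$x_{k+1}=\alpha_kx_0+(1-\alpha_k)\Big(\lambda x_k+\frac{1-\lambda}{b_k}\sum_{j=1}^{b_k}T_{\xi_{k,j}}(x_k)\Big),\tag{1}$$
where the indices $\xi_{k,j}$ are sampled independently with replacement. For decreasing step sizes and increasing batch sizes, [1, Lemma 3.3 and Theorem 3.1] state that the expected residual tends to $0$ and that $x_k\to x^\star$ in mean square. For $\lambda\in(1/2,3/4]$, [1, Theorem 3.2] bounds a weighted average of $\mathbb E[f_0(x_k)]-f_0^\star$ over $K$ iterations, for instance by $O(\log K/\sqrt K)$.

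#### 1.2.2 Known complexity bounds

The cost of reaching residual $\epsilon$ is well understood when $f_0$ is ignored. Up to logarithmic factors, Halpern-type methods in Euclidean space achieve $O(\epsilon^{-4})$ evaluations with mini-batches and $O(\epsilon^{-3})$ with variance reduction [7]. The optimal exponent is $2$ [8, 9], as it is for small gradients of convex functions [10]. Lower bounds of order $\epsilon^{-3}$ are known for the $\ell_1$ and $\ell_\infty$ norms [11, 12]. Limitations of mini-batch anchoring on scalar contractions are studied in [13].

Simultaneous bounds on objective value and infeasibility are called weak optimality in simple bilevel optimization. For deterministic problems with infeasibility measured by a function value, Zhang et al. [14] showed that weak optimality costs no more than the two single-level problems, up to logarithmic factors.

### 1.3 Motivation

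An upper bound on $f_0$ says nothing without a bound on infeasibility, since $f_0(x_0)=0\le f_0^\star$. We therefore consider the two quantities from [1] together. Given $D\ge\|x^\star-x_0\|$, we call a random point $\hat x$ an *$(\epsilon,\delta)$-solution* if
$$\mathbb E[\|\hat x-T(\hat x)\|]\le\epsilon\quad\text{and}\quad\mathbb E[f_0(\hat x)]\le f_0^\star+\tfrac12\delta D^2.\tag{2}$$

Theorem 3.2 of [1] assumes $\sum_k1/b_k<+\infty$, so $K$ iterations use $N=\Omega(K^2)$ evaluations. Its objective bound is thus no better than $N^{-1/4}$, and it gives no rate for the residual. We ask how far this can be improved, both by tuning (1) and by replacing it with any other method.

### 1.4 Contribution

Throughout, the tolerances satisfy
$$0<\epsilon\le D/256\quad\text{and}\quad\epsilon/D\le\delta\le1/4.\tag{3}$$

#### 1.4.1 Complexity of the problem

Suppose that the sampling noise has $p$-th moment at most $\sigma^p$, where $p\in(1,2]$. We show that, in the worst case over $n$ and $d$, an $(\epsilon,\delta)$-solution costs
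$$\Theta\bigg(\frac D\epsilon+\Big(\frac{\sigma}{\epsilon\sqrt\delta}\Big)^{p/(p-1)}\bigg)$$
evaluations (Theorem 4.1). The case $p=2$ is the setting of [1]. The case $p<2$ allows heavy tails, which [1] raises as future work.

The main step is the lower bound on the second term (Theorem 3.1). For $p=2$, it shows that the condition on $f_0$, which is free on its own, multiplies the statistical cost $\sigma^2/\epsilon^2$ by $1/\delta$. This happens even for smooth convex empirical risk minimization with bounded noise in dimension $O(\log(2n))$. To our knowledge, the only lower bounds previously available for (2) were those for the residual alone.

#### 1.4.2 Complexity of the mini-batch stochastic Halpern algorithm

For $p=2$ and $\lambda\in[0,3/4]$, the best predetermined schedule for (1) costs
$$\Theta\Big(\frac D\epsilon+\frac{\sigma^2D^2}{\epsilon^3(\epsilon+\lambda D)}\Big)$$
evaluations (Theorem 5.1). Hence, when $\delta=\epsilon/D$, the relaxed algorithm of [1] is optimal among all methods, provided that it uses suitable parameters and returns a randomly chosen iterate.

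### Notation and definitions

We write $[n]:=\{1,\dots,n\}$, $[0:n]:=\{0,\dots,n\}$, $t_+:=\max\{t,0\}$, and $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$. The closed ball of radius $r$ about the origin is $B_r$, the metric projection onto $C$ is $P_C$, and $e_j$ is the $j$-th standard basis vector. Constants in complexity bounds depend only on $p$. We use the identity
$$\|\theta x+(1-\theta)y\|^2=\theta\|x\|^2+(1-\theta)\|y\|^2-\theta(1-\theta)\|x-y\|^2\tag{4}$$
and Hoeffding's inequality $\mathrm P(\sum_ja_j\eta_j>t)\le\exp(-t^2/(2\sum_ja_j^2))$ for $t>0$ and independent uniform signs $\eta_j$.

## 2 Stochastic Nearest Fixed Point Problem

Fix $D>0$, $\sigma\ge0$, and $p\in(1,2]$, and put $q:=p/(p-1)$.

**Problem 2.1.** Let $x_0\in\mathbb R^d$, $T_i\colon\mathbb R^d\to\mathbb R^d$ $(i\in[n])$, and $T:=(1/n)\sum_iT_i$. Assume the following.

- (A1) [Nonexpansivity] Every $T_i$ is nonexpansive.
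- (A2) [Moment bound] $(1/n)\sum_i\|T_i(x)-T(x)\|^p\le\sigma^p$ for all $x$.
- (A3) [Distance bound] $\mathrm{Fix}(T)\neq\emptyset$ and $\|x^\star-x_0\|\le D$.

Find an $(\epsilon,\delta)$-solution.

### 2.1 Methods and their cost

A *method* knows $n$, $d$, $x_0$, and all the parameters, and it has a random seed. In one *evaluation*, it chooses $i\in[n]$ and $x\in\mathbb R^d$ and receives $T_i(x)$. Its choices and its output are arbitrary measurable functions of the seed and the earlier answers. In particular, it may select indices deliberately and reuse them.

Let $N_p(\epsilon,\delta)$ be the least $N$ such that some method solves every instance of Problem 2.1, for all $n$ and $d$, with at most $N$ evaluations.

### 2.2 Discussion of the criterion

Criterion (2) is a quantitative counterpart of the mean-square convergence considered in [1].

**Proposition 2.1.** *Fix an instance, and let $X_k$ be $(\epsilon_k,\delta_k)$-solutions with $\epsilon_k,\delta_k\to0$. Then $\mathbb E\|X_k-x^\star\|^2\to0$.*

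*Proof.* The sequence $(X_k)$ is bounded in $L^2$. The residual is bounded away from zero on every compact set disjoint from $\mathrm{Fix}(T)$. Hence $\mathrm{dist}(X_k,\mathrm{Fix}(T))\to0$ in probability, and also in mean by uniform integrability. The variational inequality for the projection gives
$$\|x-x^\star\|^2=2(f_0(x)-f_0^\star)+2\langle x-x^\star,x_0-x^\star\rangle\le2(f_0(x)-f_0^\star)+2D\,\mathrm{dist}(x,\mathrm{Fix}(T)).$$
Take expectations at $x=X_k$. ∎

## 3 Lower Bounds for All Methods

In the lemmas of this section, we translate and scale so that $x_0=0$ and $D=1$. This replaces $(\epsilon,\sigma)$ with $(\epsilon/D,\sigma/D)$ and leaves $\delta$ unchanged.

### 3.1 A cylinder with a hidden face

Put
$$a:=8\epsilon,\qquad\kappa:=4\delta,\qquad r:=\sqrt\delta,\qquad c:=128\epsilon\sqrt\delta.$$
By (3),
$$2a\kappa=rc/2,\qquad2c\le r,\qquad4r^2=\kappa\le1.\tag{5}$$
Write points of $\mathbb R\times\mathbb R^m$ as $x=(s,u)$. Call $w\in\mathbb R^m$ *admissible* if $c\le\|w\|\le2c$. For such $w$, define
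$$C:=[1-\kappa,1+\kappa]\times B_r,\qquad C_w:=\{(s,u)\in C: a(s-1+\kappa)+\langle w,u\rangle\le r\|w\|\}.$$
Given $\zeta_1,\dots,\zeta_n\in\mathbb R^m$ whose mean $w$ is admissible, let
$$T_i(s,u):=P_{C_w}(s+a,u)+(0,\zeta_i).\tag{6}$$

A drift of size $a$ pushes points toward the face $s=1+\kappa$, which lies outside the unit ball. Only the slanted face of $C_w$ stops the drift earlier. To see that face, a method must look in a direction correlated with $w$. However, $w$ has length of order $\epsilon\sqrt\delta$, which can be far below the residual tolerance.

We call $x=(s,u)$ *blind* if $\langle w,P_{B_r}(u)\rangle\le rc/2$.

**Lemma 3.1.** *The mappings (6) have the following properties.*

1. *Each $T_i$ is nonexpansive and equals $\mathrm{Id}-\nabla f_i$ for a convex function $f_i$ with $1$-Lipschitz gradient. Moreover, $T$ has a fixed point of norm at most $1$.*
2. *If $x=(s,u)$ is blind, then $T_i(x)=P_C(s+a,u)+(0,\zeta_i)$.*
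3. *For every $x=(s,u)$,*
$$s\ge1-4\delta+8\delta\,\mathbf 1\{x\text{ is blind}\}-\Big(1+\frac\delta\epsilon\Big)\|x-T(x)\|.\tag{7}$$

*Proof.* (1) Projections and translations are nonexpansive. The function
$$f_i(s,u):=\tfrac12\,\mathrm{dist}((s+a,u),C_w)^2-as-\langle\zeta_i,u\rangle$$
is convex, and its gradient $\mathrm{Id}-T_i$ is $1$-Lipschitz.

The point $y:=(1-\kappa,rw/\|w\|)$ belongs to $C_w$ and satisfies the slanted constraint with equality. Thus $(a,w)$ is an outward normal at $y$, and $P_{C_w}(y+(a,w))=y$. It follows that $z:=y+(0,w)$ is fixed by $T$. By (5),
$$\|z\|^2=(1-\kappa)^2+(r+\|w\|)^2\le(1-\kappa)^2+\kappa\le1.$$

(2) Let $(s',u'):=P_C(s+a,u)$, so that $u'=P_{B_r}(u)$. If $x$ is blind, then
$$a(s'-1+\kappa)+\langle w,u'\rangle\le2a\kappa+rc/2=rc\le r\|w\|.$$
Hence $(s',u')\in C_w$, and this point is also the projection onto $C_w\subset C$.

(3) Let $\rho:=\|x-T(x)\|$, and let $s'$ be the first coordinate of $T(x)$. Then
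$$s\ge s'-\rho\ge1-\kappa-\rho,$$
which proves (7) when $x$ is not blind.

If $x$ is blind, then $s'$ is the projection of $s+a$ onto $[1-\kappa,1+\kappa]$. When $s+a\ge1+\kappa$, we obtain $s\ge1+\kappa-\rho$. Otherwise $s'\ge s+a$, so $\rho\ge a$ and
$$s\ge1-\kappa-\rho\ge1+\kappa-(1+2\kappa/a)\rho.$$
Since $2\kappa/a=\delta/\epsilon$, both cases give (7). ∎

### 3.2 Lower bound due to noise

Next, we hide $w$ in the noise. Concealing a feature in a random direction is a standard device [15, 16], as is the use of one exceptional component (see, e.g., [17]). We need the latter only for $p<2$.

**Lemma 3.2.** *Let $n$ be an integer with $1\le n\le(\sigma/(3c))^q$, and let $m:=\lceil72\log(64n)\rceil$. For every method with $N\le n/576$ evaluations, there are $\zeta_1,\dots,\zeta_n$ with admissible mean such that (6) satisfies (A2) and the output is blind with probability at least $7/8$. If $p=2$, one can also ensure that $\|T_i(x)-T(x)\|\le\sigma$ for all $i$ and $x$.*

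*Proof.* Note that $T_i(x)-T(x)=(0,\zeta_i-w)$. We choose the $\zeta_i$ at random, independently of the seed.

*Case $p=2$.* Let $\zeta_i:=\frac32c\sqrt{n/m}\,\eta_i$, where the $\eta_i$ are independent and uniform on $\{-1,1\}^m$. Then $\|\zeta_i\|=\frac32c\sqrt n$, so $\|\zeta_i-w\|\le3c\sqrt n\le\sigma$.

We have $\|w\|^2=\frac94c^2\cdot\frac1m\sum_{j=1}^mZ_j^2$, where the $Z_j$ are independent normalized sums of signs. They satisfy $\mathbb EZ_j^2=1$ and $\mathbb EZ_j^4\le3$. By Chebyshev's inequality, $w$ fails to be admissible with probability at most $(2/m)(9/5)^2\le7/m$.

Consider a *reference run*, in which a query $(i,(s,u))$ receives the answer $P_C(s+a,u)+(0,\zeta_i)$. Denote its $N$ query points and its output by $(s_k,u_k)$, $k\in[N+1]$. After the run, reveal further $\zeta_i$ if necessary, until exactly $N$ distinct indices have been revealed. Write $w=w'+w''$, where $w'$ is the contribution of the revealed indices.

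The $\zeta_i$ are i.i.d. Therefore the revealed vectors, listed in order of appearance, are i.i.d. with the same law. Conditionally on the seed and everything revealed, the remaining vectors are also i.i.d. with that law. The first fact gives $\mathbb E\|w'\|^2=\frac94c^2N/n$, and so
$$\mathrm P(\|w'\|>c/4)\le36N/n.$$
By the second fact, $\langle w'',P_{B_r}(u_k)\rangle$ is conditionally a combination of independent signs whose squared coefficients sum to at most $9c^2r^2/(4m)$. Hence
$$\mathrm P\big(\langle w'',P_{B_r}(u_k)\rangle>rc/4\big)\le e^{-m/72}.$$
Consequently, $w$ is admissible and all $N+1$ points are blind, except with probability at most
$$\frac7m+\frac{36N}n+(N+1)e^{-m/72}\le\frac1{32}+\frac1{16}+\frac1{32}=\frac18.$$
On the good event, Lemma 3.1(2) and induction on the queries show that the run on (6) coincides with the reference run.

*Case $p<2$.* Choose $i^*\in[n]$ and $\eta\in\{-1,1\}^m$ independently and uniformly. Put $w:=c\eta/\sqrt m$, $\zeta_{i^*}:=nw$, and $\zeta_i:=0$ for $i\ne i^*$. Then $w$ is admissible, and
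$$\frac1n\sum_i\|\zeta_i-w\|^p\le2c^pn^{p-1}\le\sigma^p.$$
This time, let the reference run receive the answers $P_C(s+a,u)$. That run is independent of $(i^*,\eta)$. It uses $i^*$ with probability at most $N/n$. By Hoeffding's inequality, each of its $N+1$ points fails to be blind with probability at most $e^{-m/8}$. These probabilities sum to less than $1/8$. Outside the corresponding events, the true run again equals the reference run and has a blind output.

In either case, averaging yields a realization of $(\zeta_i)$ for which the good event has probability at least $7/8$ over the seed. The mean of this realization is necessarily admissible. ∎

Lemmas 3.1 and 3.2 give the main lower bound.

**Theorem 3.1.** *Assume (3), and let $n$ and $d$ be integers with*
$$1\le n\le\Big(\frac{\sigma}{384\,\epsilon\sqrt\delta}\Big)^q,\qquad d=1+\lceil72\log(64n)\rceil.$$
*For every method with at most $n/576$ evaluations, there is an instance of Problem 2.1 with these $n$ and $d$ on which the output $\hat x$ is not an $(\epsilon,\delta)$-solution. On the same instance,*
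$$\mathrm P\Big(\|\hat x-T(\hat x)\|\le\epsilon\ \text{ and }\ f_0(\hat x)\le f_0^\star+\tfrac12\delta D^2\Big)\le\frac18.$$
*The instance has $T_i=\mathrm{Id}-\nabla f_i$, where each $f_i$ is convex with $1$-Lipschitz gradient. If $p=2$, it also satisfies $\|T_i(x)-T(x)\|\le\sigma$ for all $i$ and $x$.*

*Proof.* Normalize as above and take the instance from Lemma 3.2. Lemma 3.1(1) gives (A1), (A3), the form of $T_i$, and $2f_0^\star\le1$.

Write $\hat x=(\hat s,\hat u)$. If $\mathbb E\|\hat x-T(\hat x)\|\le\epsilon$, then (7) and $\epsilon\le\delta$ imply
$$\mathbb E[\hat s]\ge1-4\delta+7\delta-(\epsilon+\delta)\ge1+\delta.$$
Thus $2\mathbb E[f_0(\hat x)]\ge(1+\delta)^2>2f_0^\star+\delta$, and (2) fails.

Likewise, (7) shows that a blind point with residual at most $\epsilon$ has $s\ge1+2\delta$. This proves the probability bound. ∎

### 3.3 Lower bound without noise

The term $D/\epsilon$ is known for deterministic methods [6]. For completeness, we prove it in our model by applying the randomization technique of [16] to a shift chain.

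**Lemma 3.3.** *Under (3), $N_p(\epsilon,\delta)\ge D/(32\epsilon)$.*

*Proof.* Consider a method with $N$ evaluations, and put $M:=N+1$, $\beta:=M^{-1/2}$, and $\tau:=\beta/(2M)$. Take $n=1$ and a uniformly random injection $\pi\colon[M]\to[d]$. Define
$$T(x):=\beta e_{\pi(1)}+\sum_{i=1}^{M-1}\big([P_{B_2}(x)]_{\pi(i)}-\tau\big)_+e_{\pi(i+1)}.$$
This mapping is nonexpansive. It fixes $\sum_{i=1}^M(\beta-(i-1)\tau)e_{\pi(i)}$, which has norm at most $1$.

In a reference run, answer the $k$-th query $x^{(k)}$ with the sum restricted to $i<k$, and call the output $x^{(M)}$. Then $x^{(k)}$ depends only on the seed and $\pi(1),\dots,\pi(k-1)$. At most $4/\tau^2$ coordinates of $P_{B_2}(x^{(k)})$ exceed $\tau$. For large $d$, a union bound therefore shows that, with probability at least $1/2$,
$$[P_{B_2}(x^{(k)})]_{\pi(i)}\le\tau\qquad(1\le k\le i\le M).$$
On this event, the true run equals the reference run.

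On the same event, put $\hat x:=x^{(M)}$, $y:=P_{B_2}(\hat x)$, and $\rho:=\|\hat x-T(\hat x)\|$. Since
$$\sum_{i=1}^M[T(y)-y]_{\pi(i)}\ge\beta-M\tau=\beta/2,$$
we have $\|T(y)-y\|\ge1/(2M)$. Also, $\|T(\hat x)\|\le\sqrt{4+\beta^2}\le2+1/(4M)$, so $\|\hat x-y\|\le\rho+1/(4M)$. Because $T(y)=T(\hat x)$, it follows that $1/(2M)\le2\rho+1/(4M)$.

Hence some $\pi$ gives $\mathbb E[\rho]\ge1/(16M)$. A successful method must have $N\ge1/(16\epsilon)-1\ge1/(32\epsilon)$. ∎

## 4 A Method Attaining the Lower Bound

The method is assembled from known tools. These are the median of means [15], the SARAH estimator [18] (applied to cocoercive operators in [19]), and geometrically decreasing anchor weights (see, e.g., [20]). A random choice of the final stage then makes the objective errors telescope, which avoids logarithmic losses.

### 4.1 Anchored residuals

**Lemma 4.1.** *Let $S$ be nonexpansive, $z\in\mathrm{Fix}(S)$, $\beta\in(0,1]$, and $\rho:=\|x-\beta y-(1-\beta)S(x)\|$. Then*
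$$\begin{gathered}\|x-z\|\le\|y-z\|+\rho/\beta,\qquad\|S(x)-y\|\le2\|y-z\|+\rho/\beta,\\ \|x-S(x)\|\le2\beta\|y-z\|+2\rho.\end{gathered}\tag{8}$$
*If $\beta\le1/2$, then also*
$$\|x-y\|^2+\tfrac14\|x-z\|^2\le\|y-z\|^2+2\rho^2/\beta^2.\tag{9}$$

*Proof.* Put $h:=\|x-z\|$. The bounds in (8) follow in turn from
$$h\le\rho+\beta\|y-z\|+(1-\beta)h,\qquad\|S(x)-y\|\le h+\|y-z\|,\qquad\|x-S(x)\|\le\rho+\beta\|S(x)-y\|.$$
Next, $\|\beta(x-y)+(1-\beta)(x-z)\|\le\rho+(1-\beta)h$. Squaring, applying (4), and dividing by $\beta$ gives
$$\|x-y\|^2+(1-\beta)h^2\le(1-\beta)\|y-z\|^2+\rho^2/\beta+2(1-\beta)h\rho/\beta.$$
Now use $2h\rho/\beta\le h^2/2+2\rho^2/\beta^2$ and $1-\beta\ge1/2$. ∎

A *derived family* is a family $S_i=v+\theta T_i$ with known $v\in\mathbb R^d$ and $\theta\in[0,1]$. We denote its mean by $S$. Such a family satisfies (A1) and (A2), and evaluating $S_i$ costs one evaluation. All sampled indices below are independent and uniform on $[n]$.

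**Lemma 4.2.** *For a derived family, a point $x$, and $\gamma>0$, one can estimate $S(x)$ with $L^2$ error at most $\gamma$ using $O(1+(\sigma/\gamma)^q)$ evaluations.*

*Proof.* We may assume $\sigma>0$. The von Bahr–Esseen inequality [21] states that $\mathbb E|\sum_jX_j|^p\le2\sum_j\mathbb E|X_j|^p$ for independent centered real variables and $p\in[1,2]$. It extends to Euclidean vectors by taking inner products with a standard Gaussian vector and averaging. Thus a mean of $b$ samples has $L^p$ error at most $h:=2\sigma b^{-1/q}$.

Compute five independent means. Among balls centered at one of them and containing at least three of them, take a smallest, and return its center. If three means have error at most $th$, the selected ball has radius at most $2th$ and contains one of those three. The returned error is then at most $3th$.

The error therefore exceeds $3th$ with probability at most $10t^{-3p}\le10t^{-3}$ for $t\ge1$. Integration bounds its second moment by $189h^2$. Take $b:=\lceil(28\sigma/\gamma)^q\rceil$. ∎

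**Lemma 4.3.** *Let $\beta\in(0,1]$, and let $(G_i)$ be a derived family of $(1-\beta)$-Lipschitz mappings with mean $G$. Given $x$ and $\gamma>0$, one can use $O(1/\beta+(\sigma/\gamma)^q)$ evaluations to compute $x^+$ with*
$$\|x^+-G(x^+)\|_{L^2}\le\tfrac1{10}\|x-G(x)\|+\tfrac12\gamma.$$

*Proof.* Let $v_0:=x$, and let $v_1$ estimate $G(x)$ with $L^2$ error at most $\gamma/3$. With $b:=401$ and $L:=\lceil3/\beta\rceil$, set
$$v_{l+1}:=v_l+\frac1b\sum_{j=1}^b\big(G_{\xi_{l,j}}(v_l)-G_{\xi_{l,j}}(v_{l-1})\big)\qquad(l\in[L]),$$
and return $x^+:=v_L$.

Put $u_l:=v_{l+1}-v_l$ and $E_l:=v_{l+1}-G(v_l)$. The Lipschitz condition gives $\|u_L\|\le e^{-3}\|u_0\|\le\|u_0\|/20$.

For $l\ge1$, the conditional mean of $u_l$ is $\mu_l:=G(v_l)-G(v_{l-1})$. Thus $E_l-E_{l-1}=u_l-\mu_l$ is a martingale difference. Its second moment $V_l$ satisfies
$$bV_l\le\mathbb E\|u_{l-1}\|^2-\mathbb E\|\mu_l\|^2=\mathbb E\|u_{l-1}\|^2-\mathbb E\|u_l\|^2+V_l.$$
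Summing yields $\|E_L-E_0\|_{L^2}\le\|u_0\|_{L^2}/20$. Since $G(v_L)-v_L=u_L-E_L$, we obtain
$$\|x^+-G(x^+)\|_{L^2}\le\tfrac1{10}\|u_0\|_{L^2}+\gamma/3.$$
Finally, $\|u_0\|_{L^2}\le\|x-G(x)\|+\gamma/3$. ∎

Lemma 4.3 and the next lemma also apply to random inputs. One conditions on the input and uses Minkowski's inequality, which replaces the norm on the right-hand side by its $L^2$ norm.

**Lemma 4.4.** *Let $(S_i)$ be a derived family and $z\in\mathrm{Fix}(S)$. Given $y$, $\Delta>0$, and $\beta=2^{-j}$ with $j\in\mathbb N$, one can compute $x$ with*
$$\|x-S(x)\|_{L^2}\le4\beta(\|y-z\|+\Delta)$$
*using $O(1/\beta+(\sigma/(\beta\Delta))^q)$ evaluations. No knowledge of $\|y-z\|$ is required.*

*Proof.* Put $H:=\|y-z\|+\Delta$, $\beta_l:=2^{-l}$, and $G^{(l)}_i:=\beta_ly+(1-\beta_l)S_i$. Start from $x^{(0)}:=y$. For $l\in[j]$, obtain $x^{(l)}$ by applying Lemma 4.3 to $(G_i^{(l)})$ at $x^{(l-1)}$ with $\gamma=\beta_l\Delta$.

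We claim that $\|x^{(l)}-G^{(l)}(x^{(l)})\|_{L^2}\le\beta_lH$. For $l=0$, the left-hand side is zero. If the claim holds for $l-1$, then (8) gives $\|S(x^{(l-1)})-y\|_{L^2}\le3H$. Hence
$$\|x^{(l-1)}-G^{(l)}(x^{(l-1)})\|_{L^2}\le\beta_{l-1}H+3\beta_lH=5\beta_lH,$$
and Lemma 4.3 proves the claim for $l$.

Return $x^{(j)}$ and apply the last bound in (8). The costs of the stages form geometric sums. ∎

### 4.2 Optimal complexity

**Theorem 4.1.** *Under (3), for every $p\in(1,2]$,*
$$N_p(\epsilon,\delta)=\Theta\bigg(\frac D\epsilon+\Big(\frac{\sigma}{\epsilon\sqrt\delta}\Big)^q\bigg).$$

*Proof.* For the lower bound, combine Lemma 3.3 with Theorem 3.1 for the largest permitted $n$. If no $n\ge1$ is permitted, the second term is $O(1)$ and Lemma 3.3 suffices.

For the upper bound, put $K:=\lceil\log_2(8D/\epsilon)\rceil$, $\Delta:=\sqrt\delta D$, $\alpha_t:=2^{-t}$, and $y_0:=x_0$. For $t\in[K]$, let
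$$S_i^{(t)}:=\alpha_tx_0+(1-\alpha_t)T_i.$$
Obtain $y_t$ by applying Lemma 4.4 to this family with $y=y_{t-1}$ and $\beta=\alpha_t/64$. Return $\hat x:=y_J$, where $J\in[0:K]$ is drawn independently with $\mathrm P(J=t)$ proportional to $4^t$. The total cost is $O(2^K+(2^K\sigma/\Delta)^q)$, which has the required order.

Let $z_t$ be the fixed point of the contraction $S^{(t)}$, and define
$$R_t:=\|y_t-S^{(t)}(y_t)\|_{L^2}/\alpha_t,\qquad U_t:=\|y_t-x^\star\|_{L^2}.$$
Lemma 4.4 gives $16R_t\le\|y_{t-1}-z_t\|_{L^2}+\Delta$, and (8) gives $U_t\le D+R_t$. By induction, all these quantities are finite. Contractivity implies $\|y_t-z_t\|_{L^2}\le R_t$, so $\|y_{t-1}-z_t\|_{L^2}\le U_{t-1}+U_t+R_t$. Therefore
$$15R_t\le U_{t-1}+U_t+\Delta.\tag{10}$$

*Residual.* Starting from $U_0\le D$, (10) and $U_t\le D+R_t$ show inductively that $R_t\le D$ and $U_t\le2D$. By (8), $\mathbb E\|y_t-T(y_t)\|\le4\alpha_tD$. This bound also holds for $t=0$. Hence
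$$\mathbb E\|\hat x-T(\hat x)\|\le4^{-K}\sum_{t=0}^K4^t\cdot4\cdot2^{-t}D\le8\cdot2^{-K}D\le\epsilon.$$

*Objective.* Put $X_t:=2(\mathbb E[f_0(y_t)]-f_0^\star)$, so that $X_0=-U_0^2$. For $t\ge1$, (9) and (10) yield
$$X_t\le-\tfrac14U_t^2+\tfrac6{225}(U_{t-1}^2+U_t^2+\Delta^2)\le-\tfrac15U_t^2+\tfrac1{20}U_{t-1}^2+\tfrac1{20}\Delta^2.$$
Multiply by $4^t$ and sum, including $X_0$. Since $4^{t+1}/20=4^t/5$, the terms involving the $U_t$ have a nonpositive total. Thus $2(\mathbb E[f_0(\hat x)]-f_0^\star)\le\Delta^2/20\le\delta D^2$. ∎

## 5 Mini-Batch Stochastic Halpern Algorithm

Let $p=2$ and $\lambda\in[0,3/4]$. A *schedule* for (1) consists of finitely many step sizes $\alpha_k\in[0,1]$ and batch sizes $b_k\in\mathbb N$, together with an output index $J$. The index may be random, but it is independent of the samples. A schedule may depend on $D,\sigma,\epsilon,\delta,\lambda$, but not on the mappings.

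Let $H_\lambda(\epsilon,\delta)$ be the least cost $N=\sum_kb_k$ of a schedule for which $x_J$ is an $(\epsilon,\delta)$-solution on every instance.

### 5.1 Optimal schedules

First, we bound the cost of every schedule from below.

**Lemma 5.1.** *Assume (3), and let $m:=\lfloor D/(8\epsilon)\rfloor$. If a schedule gives $\mathbb E\|x_J-T(x_J)\|\le\epsilon$ on all instances with $n=d=2$, then*
$$N\ge m\quad\text{and}\quad N\ge\frac{\sigma^2m^2}{576\,\epsilon^2(1+\lambda m)}.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Put $\pi_k:=\prod_{i=k-m}^{k-1}(1-\alpha_i)$ for $k\ge m$, and $\pi_k:=0$ for $k<m$.

First take $T_1(x)=T_2(x)=(1-\frac1{2m})x$ and $x_0=D$. Then
$$x_{k+1}=\alpha_kD+(1-\alpha_k)\nu x_k,\qquad\nu:=1-\frac{1-\lambda}{2m},$$
and $\nu^m\ge1/2$. Unrolling $\min\{k,m\}$ steps gives $x_k\ge D(1-\pi_k)/2$. The residual is $x_k/(2m)$, so $\mathbb E[1-\pi_J]\le4m\epsilon/D\le1/2$. Thus $\mathbb E[\pi_J]\ge1/2$, and in particular $N\ge m$.

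Next take $T_{1,2}(x)=\omega x\pm\sigma$ and $x_0=0$, where $|\omega|=1$ and $|1-\omega|^2=1/(1+\lambda m)$. By (4), the number $\mu:=\lambda+(1-\lambda)\omega$ satisfies
$$|\mu|^2=1-\frac{\lambda(1-\lambda)}{1+\lambda m}\ge1-\frac1{m+1},$$
so $|\mu|^{2m}\ge1/3$. For $k\ge m$, independence and the Cauchy–Schwarz inequality give
$$\mathbb E|x_k|^2=(1-\lambda)^2\sigma^2\sum_{j<k}\frac{|\mu|^{2(k-1-j)}}{b_j}\prod_{i=j}^{k-1}(1-\alpha_i)^2\ge\frac{\sigma^2\pi_k^2}{48}\sum_{j=k-m}^{k-1}\frac1{b_j}\ge\frac{\sigma^2\pi_k^2m^2}{48N}.$$
Since $x_k$ is a linear combination of independent signs, $\mathbb E|x_k|^4\le3(\mathbb E|x_k|^2)^2$. Hölder's inequality then gives $\mathbb E|x_k|\ge(\mathbb E|x_k|^2/3)^{1/2}$. Consequently,
$$\epsilon\ge|1-\omega|\,\mathbb E|x_J|\ge\frac{\sigma m}{24\sqrt{N(1+\lambda m)}}.\qquad∎$$

The next lemma provides a matching schedule.

**Lemma 5.2.** *Let $K\in\mathbb N$, and run (1) for $k\in[0:K]$ with*
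$$\alpha_k=\frac2{k+2},\qquad b_k\ge\frac{\sigma^2k(k+1)}{D^2}\cdot\frac K{1+\lambda K}.$$
*If $\mathrm P(J=k)=2k/(K(K+1))$ for $k\in[K]$, then*
$$\mathbb E\|x_J-T(x_J)\|\le\frac{70D}K\quad\text{and}\quad\mathbb E[f_0(x_J)]\le f_0^\star+\frac{D^2}{2K}.$$

*Proof.* Put $\Gamma_k:=k(k+1)$, so that $(1-\alpha_k)\Gamma_{k+1}=\Gamma_k$ and $\alpha_k\Gamma_{k+1}=2(k+1)$. The batch sizes ensure that
$$V:=\sum_{k=0}^K\frac{\Gamma_k\sigma^2}{b_k}\le(1+\lambda K)D^2.$$
Let $S:=\lambda\,\mathrm{Id}+(1-\lambda)T$, and write $x_{k+1}=\alpha_kx_0+(1-\alpha_k)v_k$. Conditionally on the past, $v_k$ has mean $S(x_k)$ and variance at most $\sigma^2/b_k$.

*Objective.* By (4) and $2f_0(x_{k+1})\le(1-\alpha_k)\|v_k-x_0\|^2$,
$$\mathbb E\|x_{k+1}-x^\star\|^2\le(1-\alpha_k)\Big(\mathbb E\|x_k-x^\star\|^2+\frac{\sigma^2}{b_k}\Big)+2\alpha_k\big(f_0^\star-\mathbb E[f_0(x_{k+1})]\big).$$
Multiplying by $\Gamma_{k+1}$ and summing over $k<K$ gives $2(\mathbb E[f_0(x_J)]-f_0^\star)\le V/\Gamma_K\le D^2/K$.

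*Residual.* We compare $x_k$ with the exact iterates $\bar x_0:=x_0$ and $\bar x_{k+1}:=\alpha_kx_0+(1-\alpha_k)S(\bar x_k)$. For these, we follow the argument of [4]. Induction gives $\|\bar x_k-x^\star\|\le D$, and so $\|S(\bar x_k)-x_0\|\le2D$. It follows that
$$\|\bar x_{k+1}-\bar x_k\|\le(1-\alpha_k)\|\bar x_k-\bar x_{k-1}\|+2D(\alpha_{k-1}-\alpha_k).$$
As $\bar x_1=\bar x_0$, a second induction gives $\|\bar x_{k+1}-\bar x_k\|\le2D\alpha_k$. Thus $\|\bar x_k-S(\bar x_k)\|\le4D\alpha_k$. With $F:=\mathrm{Id}-T$ and $1-\lambda\ge1/4$, we obtain $\|F(\bar x_k)\|\le32D/(k+2)$. Hence $\mathbb E\|F(\bar x_J)\|\le64D/K$.

Now put $A_k:=\mathbb E\|x_k-\bar x_k\|^2$ and $Q_k:=\mathbb E\|F(x_k)-F(\bar x_k)\|^2\le4A_k$. Applying (4) to $S(x_k)-S(\bar x_k)$ gives
$$\Gamma_{k+1}A_{k+1}\le\Gamma_k\Big(A_k-\lambda(1-\lambda)Q_k+\frac{\sigma^2}{b_k}\Big).$$
Let $W:=\sum_{k=1}^K\Gamma_kQ_k$. Summation shows that $\Gamma_kA_k\le V$ for $k\in[K]$ and that $\lambda(1-\lambda)W\le V$. Therefore $W\le4KV$ and $\lambda W\le4V$, which together give $W\le8KV/(1+\lambda K)\le8KD^2$. By the Cauchy–Schwarz inequality,
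$$\mathbb E\|F(x_J)-F(\bar x_J)\|\le\frac2{\Gamma_K}\sum_{k=1}^Kk\sqrt{Q_k}\le\frac{2\sqrt{KW}}{\Gamma_K}\le\frac{6D}K.$$
Adding the two estimates proves the lemma. ∎

**Theorem 5.1.** *Let $p=2$ and assume (3). Uniformly in $\lambda\in[0,3/4]$,*
$$H_\lambda(\epsilon,\delta)=\Theta\Big(\frac D\epsilon+\frac{\sigma^2D^2}{\epsilon^3(\epsilon+\lambda D)}\Big).$$

*Proof.* In Lemma 5.1, $D/(9\epsilon)\le m\le D/(8\epsilon)$, which gives the lower bound.

For the upper bound, apply Lemma 5.2 with $K=\lceil70D/\epsilon\rceil$ and the smallest permitted batch sizes. Since $1/K\le\epsilon/D\le\delta$, the output satisfies (2). The cost is $O(K+\sigma^2K^4/(D^2(1+\lambda K)))$. ∎

### 5.2 Concrete convergence rates

Fix $D,\sigma>0$ and let $N\to+\infty$. Taking $\delta=\epsilon/D$ amounts to measuring the error by
$$\max\Big\{\mathbb E\|\hat x-T(\hat x)\|,\ \frac2D\big(\mathbb E[f_0(\hat x)]-f_0^\star\big)\Big\}.$$
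Theorems 4.1 and 5.1 give the exact order of its best worst-case value after $N$ evaluations.

| Methods allowed | Noise | Best error |
|---|---|---|
| All methods | $p=2$ | $\Theta((\sigma^2D/N)^{1/3})$ |
| Schedules for (1), $\lambda\in(1/2,3/4]$ | $p=2$ | $\Theta((\sigma^2D/N)^{1/3})$ |
| Schedules for (1), $\lambda=0$ | $p=2$ | $\Theta((\sigma^2D^2/N)^{1/4})$ |
| All methods | $1<p<2$ | $\Theta((\sigma^2D)^{1/3}N^{-2(p-1)/(3p)})$ |

The second row is attained by $\alpha_k=2/(k+2)$ and $b_k=1+\lceil\sigma^2k(k+1)/(\lambda D^2)\rceil$, neither of which depends on the horizon.

A faster residual rate must be paid for in objective value. For $p=2$ and $\gamma\in(1/3,1/2)$, Theorem 4.1 shows that, among methods guaranteeing expected residual $N^{-\gamma}$, the best guarantee on $\mathbb E[f_0(\hat x)]-f_0^\star$ has order exactly $N^{-(1-2\gamma)}$.

## 6 Conclusion and Future Work

For tolerances in the range (3), we determined the number of evaluations needed to control the expected residual and the expected objective value together. Under bounded variance, the objective tolerance multiplies the statistical cost by $1/\delta$. The analysis in [1] can therefore be improved to the joint rate $N^{-1/3}$ without changing its relaxed iteration, and no method achieves a better worst-case order.

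Two questions remain. The dimension of our hard instances grows as the tolerances shrink, so the complexity in a fixed dimension is not settled here. In addition, our method for $p<2$ uses a robust mean estimator, and we have not determined the best rate of (1) itself under heavy tails.
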